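\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\V}{\mathcal V}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Sn}{\mathcal S_n}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Pn}{\mathcal P_n}
\newcommand{\Hz}{\mathcal H_0}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{Eone}{E1}
\newtheorem*{Etwo}{E2}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Worst-Case Size of the Eicker--White Chow Test]{Worst-Case Size of the Eicker--White Chow Test in Growing Dimensional Time Series Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the heteroskedasticity-robust Chow test of $p$ restrictions when $p\to\infty$ and $p^3/n\to0$. Its asymptotic worst-case size is computed exactly over a class of models with iid Gaussian, strictly exogenous regressors and iid errors whose predictable variance has a given bounded distribution. If the variance is $1\pm\epsilon$ with equal probability, the size tends to one once $\epsilon\sqrt p\to\infty$, although the non-robust test is asymptotically exact whenever $\epsilon\to0$. For a fixed nondegenerate variance distribution, the size over stationary members with memory $m$ is correct if and only if $m=o(n/\sqrt p)$. Hence a rate condition of Gupta and Seo (2023) cannot be relaxed. We also find the exact range of their high-order long-run variance (HLV) in this class. Their random scaling test, with the Bartlett kernel, is shown to have no local power even for iid Gaussian data. A bandwidth-free estimator of the HLV yields valid tests with nontrivial local power.
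\end{abstract}

\maketitle

\section{Introduction}

This paper locates the point at which heteroskedasticity-robust Wald tests of a growing number of restrictions stop working in time series regression. They can fail when the number of restrictions $p$ grows arbitrarily slowly, the regressors are iid and strictly exogenous, and the errors are iid. It is enough that the volatility responds slightly to the size of a forecast formed from past data.

Our starting point is Gupta and Seo (2023), henceforth GS.\footnote{Numbered items in GS refer to the arXiv version, 1911.08637.} For martingale difference errors they show that a Chow statistic $W_n$, centered by $p$ and scaled by $\sqrt{2p}$ as in Hong and White (1995), is asymptotically $\mathcal N(0,\V)$. They call $\V$ the high-order long-run variance (HLV), and recommend a bootstrap bias correction combined with a random scaling to deal with it; see also Gupta and Seo (2025). Their theory needs certain sample second moment matrices to converge in spectral norm faster than $p^{-1/2}$, and their evidence that $\V\ne1$ is numerical. We ask whether that rate is needed, which values $\V$ can take, and what happens to the Eicker--White statistic when $\V\neq1$. Throughout, $p\to\infty$, $p^3/n\to0$, and conditional variances are bounded above and away from zero.

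We first prove a lower bound. For predetermined regressors with a stable Gram matrix, and under a weak averaged form of the moment convergence in GS, the Eicker--White statistic satisfies $W_n/p\ge 2/(1+\V)-o_p(1)$ under the null. Thus an HLV below one, which might be expected to make the test conservative, makes it reject with probability approaching one.

We then obtain sharp results for iid Gaussian regressors and conditionally Gaussian errors whose variance has a distribution $F$ with mean one. For fixed $F$, the possible values of $\V$ form an explicit interval $[v_-,v_+]$. Even if $F$ varies with $n$, the worst-case size of the Eicker--White test with critical value $z$ is
\[
\Phi\big(\sqrt{p/8}\,(1-v_-)-z\big)+o(1).
\]
This can tend to one while the classical test, which assumes homoskedasticity, is asymptotically exact over the whole class. For fixed nondegenerate $F$ and stationary volatility with memory $m$, the threshold for correct size is $m=o(n/\sqrt p)$. The example at this threshold satisfies all the assumptions for the limit theorem of GS, except that $o(p^{-1/2})$ becomes $O(p^{-1/2})$.

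Three natural repairs do not succeed. Raising the critical value removes local power, and a Rademacher wild bootstrap does not reproduce the divergence. The Bartlett random scaling of GS grows in proportion to $p$ even for iid Gaussian data, so the resulting test has no local power. This last finding contradicts their Theorem 4.1. We therefore give an estimator of the HLV that uses only the least squares estimates and their usual covariance matrices. When the HLV has a positive nonrandom limit, the test based on it has the same local power as if the HLV were known.

Several other failures of robust tests are known. The size-one results of Preinerstorfer and P\"otscher (2016) and P\"otscher and Preinerstorfer (2023) let the variance concentrate on a single observation. Anatolyev and S\o lvsten (2023) find large distortions of robust Wald tests in simulations with many restrictions and independent data. The bias in Mikusheva and S\o lvsten (2023) comes from feedback to the regressors. In our examples the heteroskedasticity may vanish, $p$ may grow as slowly as we like, and the regressors receive no feedback. On the positive side, the martingale couplings of Li and Liao (2020) and Cattaneo, Masini and Underwood (2022) use spectral norm control of the quadratic variation as a sufficient condition. The idea closest to our construction is in Chen, Qian, Rakhlin and Zhivotovskiy (2026), who inflate a self-normalized martingale by choosing each normalized regressor orthogonal to the current normalized sum; see also Lattimore (2023). We leave the regressors alone and steer only a bounded scalar volatility. Our examples are triangular arrays, which GS permit, and their memory grows with $n$. We do not claim that a fixed ARCH model produces these failures.

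Section 2 sets out the model and two examples. Section 3 contains the lower bound and the sharp results. Section 4 studies corrections, and Section 5 treats exclusion restrictions. Proofs are in Appendix A, while Appendix B checks the conditions of GS.

\section{Chow Test in Growing Dimensional Regression}

Fix $\gamma\in(0,1)$, put $n_1=[n\gamma]$ and $n_2=n-n_1$, and consider testing $\Hz:\delta_2=0$ in
\[
y_t=x_t'\delta_1+x_t'\delta_2 1\{t>n_1\}+\varepsilon_t,\qquad t=1,\dots,n.
\]
Here $x_t\in\mathbb R^p$ is $\F_{t-1}$-measurable, $\varepsilon_t$ is $\F_t$-measurable, and everything may depend on $n$. All limits are taken with
\begin{equation}\label{rate}
p\to\infty,\qquad p^3/n\to0.
\end{equation}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $c$ and $C$ do not depend on $n$ and may change between uses, and `wpa1' means with probability approaching one.

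\begin{assumption}\label{a1}
$E(\varepsilon_t|\F_{t-1})=0$, $\sigma_t^2=E(\varepsilon_t^2|\F_{t-1})\in[c,C]$ and $E(\varepsilon_t^4|\F_{t-1})\le C$.
\end{assumption}

\begin{assumption}\label{a2}
Condition \eqref{rate} holds, $\max_{t,j}Ex_{tj}^4\le C$ and $\max_t\|x_t\|^4=O_p(n)$. For a nonrandom $M$ with eigenvalues in $[c,C]$ and each $r\in(0,1]$,
\[
\Big\|n^{-1}\sum_{t\le nr}x_tx_t'-rM\Big\|=o_p(p^{-1/2}).
\]
\end{assumption}

Let $I_1$ and $I_2$ be the dates in the two regimes, $G_i=\sum_{t\in I_i}x_tx_t'$ and $\hat M=(G_1+G_2)/n$. Let $\hat\delta_2$ and $\hat e_t$ be the unrestricted least squares estimate and residuals, and set
\[
\hat\sigma^2=n^{-1}\sum_t\hat e_t^2,\qquad \hat\Psi=\sum_{i=1}^2G_i^{-1}\Big(\sum_{t\in I_i}\hat e_t^2x_tx_t'\Big)G_i^{-1}.
\]
The Eicker--White and homoskedastic Chow statistics, both covered by GS, are
\[
W_n^E=\hat\delta_2'\hat\Psi^{-1}\hat\delta_2,\qquad W_n^H=\hat\sigma^{-2}\hat\delta_2'(G_1^{-1}+G_2^{-1})^{-1}\hat\delta_2 .
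\]
Put $\Q_n^E=(W_n^E-p)/\sqrt{2p}$ and $\Q_n^H=(W_n^H-p)/\sqrt{2p}$.

To define the HLV, let $\Omega$ be a nonrandom symmetric matrix with eigenvalues in $[c,C]$. In GS it approximates $E\varepsilon_t^2x_tx_t'$. Let $\psi_t=\sqrt{n_2/n_1}$ on $I_1$ and $\psi_t=-\sqrt{n_1/n_2}$ on $I_2$, and write
\[
a_t=n^{-1/2}\psi_t\Omega^{-1/2}x_t,\qquad Y_t=\sum_{s=1}^ta_s\varepsilon_s,\qquad \Sigma_t=\sum_{s=1}^t\sigma_s^2a_sa_s',
\]
with $Y=Y_n$, $\Sigma=\Sigma_n$ and $Y_t=0$ for $t\le0$. The leading term in the expansion of GS and its conditional variance are
\[
\Sn=\sqrt{\frac2p}\sum_{t=1}^n\varepsilon_ta_t'Y_{t-1},\qquad \V_n=\frac2p\sum_{t=1}^n\sigma_t^2(a_t'Y_{t-1})^2 .
\]
The HLV $\V$ is the probability limit of $\V_n$, when this exists.

Our sharp results concern the following class. Let $\omega_t=(x_t,U_t,\eta_t)$, $t\in\mathbb Z$, be iid with independent components $x_t\sim\mathcal N(0,I)$, $U_t$ uniform on $(0,1)$ and $\eta_t\sim\mathcal N(0,1)$. Put $\G_t=\sigma(\omega_s:s\le t)$ and $\F_{t-1}=\G_{t-1}\vee\sigma(x_t,U_t)$. A \emph{variance distribution} is a distribution $F$ on $[c,C]$ with mean one. The class $\Pn(F)$ consists of all models in which
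\[
\varepsilon_t=\sigma_t\eta_t,\qquad \sigma_t>0\text{ is $\F_{t-1}$-measurable},\qquad \sigma_t^2\sim F\text{ given }\G_{t-1}.
\]
In every member, $\{x_t\}$ is iid, $\{\varepsilon_t\}$ is iid, and $\varepsilon_t$ has mean zero given all leads and lags of the regressors. Under \eqref{rate}, Assumptions \ref{a1} and \ref{a2} hold with $M=I$, and we take $\Omega=I$. The subclass $\Pn(F,m)$ requires $\sigma_t$ to be a time-invariant function of $(x_t,U_t,\omega_{t-1},\dots,\omega_{t-m})$. Then $(x_t,\varepsilon_t)$ is strictly stationary and $m$-dependent.

With $H$ the $\chi_1^2$ distribution function, define
\[
v_-=\int_0^1F^{-1}(1-r)H^{-1}(r)\,dr,\qquad v_+=\int_0^1F^{-1}(r)H^{-1}(r)\,dr .
\]
Unless $F$ is degenerate, $v_-<1<v_+$. For $v=\pi v_++(1-\pi)v_-$ with $\pi\in[0,1]$, let $h_v(z,U)$ equal $F^{-1}(H(z^2))$ if $U\le\pi$ and $F^{-1}(1-H(z^2))$ otherwise. For any $\G_{t-1}$-measurable unit vector $u_t$, the rule
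\begin{equation}\label{vol}
\sigma_t^2=h_v(x_t'u_t,U_t)
\end{equation}
defines a member of $\Pn(F)$. We use two choices of $u_t$.

\begin{Eone}[Recursive forecast]
$u_t=Y_{t-1}/\|Y_{t-1}\|$ for $t\ge2$, and $u_1=x_0/\|x_0\|$.
\end{Eone}

\begin{Etwo}[Rolling forecast]
$u_t=d_t/\|d_t\|$ with $d_t=\sum_{s=t-m}^{t-1}x_s\eta_s$. This model belongs to $\Pn(F,m)$.
\end{Etwo}

In both, $u_t$ is uniform on the sphere and $E\varepsilon_t^2x_tx_t'=\{1+(v-1)/p\}I$. The population moment matrix is therefore a multiple of $M$, as it would be under homoskedasticity.

\section{Asymptotic Distribution of $\Q_n$}

\subsection{A Lower Bound}
Although $\V_n$ is defined through the time ordering of the data, it is asymptotically a function of $Y$ and $\Sigma$ alone.

\begin{theorem}\label{t:id}
Let Assumptions \ref{a1} and \ref{a2} hold. Then
\begin{equation}\label{id}
\V_n=p^{-1}\big(2Y'\Sigma Y-\tr\Sigma^2\big)+o_p(1).
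\end{equation}
If also $\Hz$ holds and $\|\Sigma-I\|_F^2=o_p(p)$, then
\begin{equation}\label{lb}
\frac{W_n^E}{p}\ge\frac2{1+\V_n}-o_p(1),\qquad \|\Sigma-I\|\ge\frac{|\V_n-1|}2-o_p(1).
\end{equation}
\end{theorem}

The added condition says that the eigenvalues of $\Sigma$ are close to one on average. It holds throughout $\Pn(F)$. By the first inequality, $\V<1$ forces $\Q_n^E\pto\infty$. By the second, an example with $\V\ne1$ must violate the spectral norm convergence of $n^{-1}\sum\sigma_t^2x_tx_t'$ in Assumption 3(ii) of GS. We now show that such examples exist.

\subsection{The Range of the HLV}
For $v>0$ define
\[
\Lambda(v)=\sum_{j\ge0}\frac{(v-1)^j}{j!\,(j+1)!}\Bigg/\sum_{j\ge0}\frac{(v-1)^j}{(j!)^2}.
\]

\begin{theorem}\label{t:range}
Fix a variance distribution $F$, and let $\Hz$ and \eqref{rate} hold.

(i) For every sequence of members of $\Pn(F)$, $v_--o_p(1)\le\V_n\le v_++o_p(1)$.

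(ii) In E1, for each $v\in[v_-,v_+]$,
\[
\V_n\pto v,\qquad \Q_n^H\dto\mathcal N(0,v),\qquad W_n^E/p\pto\Lambda(v).
\]
Moreover, $\Lambda(v)>1$ if $v<1$ and $\Lambda(v)<1$ if $v>1$.
\end{theorem}

Two-point distributions with a rare high value and a small low value make $v_-$ arbitrarily small and $v_+$ arbitrarily large. Thus the limit $\mathcal N(0,\V)$ occurs for every $\V>0$. In E1, however, it is the limit of the homoskedastic statistic. For $v\ne1$ the Eicker--White statistic $\Q_n^E$ diverges at rate $\sqrt p$.

\subsection{Worst-Case Size}
The next theorem determines how much heteroskedasticity the robust test tolerates.

\begin{theorem}\label{t:size}
Let $F_n$ be any sequence of variance distributions, and let $\Hz$ and \eqref{rate} hold. For each $z\in\mathbb R$,
\[
\sup_{P\in\Pn(F_n)}P(\Q_n^E>z)=\Phi\Big(\sqrt{p/8}\,\{1-v_-(F_n)\}-z\Big)+o(1),
\]
and E1 with $v=v_-(F_n)$ attains the supremum up to $o(1)$. If the variance of $F_n$ tends to zero, then $\Q_n^H\dto\mathcal N(0,1)$ for every sequence of members of $\Pn(F_n)$.
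\end{theorem}

Suppose that $\sigma_t^2=1\pm\epsilon$ with equal probability, so that $1-v_-\approx0.857\epsilon$. The Eicker--White test has correct size if and only if $\epsilon\sqrt p\to0$. When $\epsilon\to0$ and $\epsilon\sqrt p\to\infty$, its size tends to one while that of the classical test tends to the nominal level.

\subsection{Stationary Volatility with Finite Memory}
Example E1 is nonstationary and remembers the whole sample. Neither feature is needed for the Eicker--White test to fail.

\begin{theorem}\label{t:mem}
Fix a nondegenerate variance distribution $F$, let $1\le m\le n$, and let $\Hz$ and \eqref{rate} hold.

(i) If $m\sqrt p/n\to0$, then $\Q_n^E\dto\mathcal N(0,1)$ for every sequence of members of $\Pn(F,m)$.

(ii) If $m/n\to0$ and $\liminf m\sqrt p/n>0$, then in E2, for each $v\in[v_-,v_+]$, we have $\V_n\pto1$, $\Q_n^H\dto\mathcal N(0,1)$ and
\[
\Q_n^E=\Q_n^H+\big\{(1-v)(E\sigma_1)^2\chi+o_p(1)\big\}\frac{m\sqrt p}{\sqrt2\,n},\qquad \chi=\frac{(1-\gamma)^2}\gamma+\frac{\gamma^2}{1-\gamma}.
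\]

(iii) For each $z\in\mathbb R$, $\sup_{P\in\Pn(F,m)}P(\Q_n^E>z)\to1-\Phi(z)$ if and only if $m\sqrt p/n\to0$. The supremum tends to one if $m\sqrt p/n\to\infty$.
\end{theorem}

Write $\varkappa_p$ for the larger of the two spectral norm rates in Assumption 3(ii) of GS. For well conditioned designs they require $\sqrt p\,\varkappa_p\to0$. Appendix B shows that E2 with $m=[kn/\sqrt p]$ and $k>0$ meets all their other conditions in Assumptions 1--5, with $\V=1$ and $\sqrt p\,\varkappa_p\to k$. By part (ii), the limit of $\Q_n^E$ then has a nonzero mean for $v\ne1$. Hence their Theorem 3.1 does not extend to $\sqrt p\,\varkappa_p=O(1)$, however slowly $p$ grows.

\section{$\V$ Robust Testing}

\subsection{Critical Values, Bias Correction and Random Scaling}
The bias correction of GS recomputes $\Q_n^E$ from data generated under the null with errors $\hat e_t\nu_t$, where we take the $\nu_t$ to be iid Rademacher. Let $\Q_n^\star$ be one such draw and $\bar\Q_n^\star$ the average of a fixed number of draws. Their random scaling uses $\hat\Omega=n^{-1}\sum_t\hat e_t^2x_tx_t'$ and
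\[
q_t=(np)^{-1/2}\hat e_tx_t'\hat\Omega^{-1}\sum_{s<t}x_s\hat e_s,\qquad \bar q_t=q_t-n^{-1}\sum_{s=2}^nq_s .
\]
With the Bartlett kernel and a fixed $b\in(0,1]$, their recommended statistic is
\[
\mathcal T_n^b=\frac{\Q_n^E-\bar\Q_n^\star}{\sqrt{\hat\V^{R}}},\qquad \hat\V^{R}=\frac2n\sum_{s,t=2}^n\Big(1-\frac{|t-s|}{nb}\Big)_+\bar q_s\bar q_t .
\]
Let $\phi(r)$ equal $r(\gamma-r)/\gamma$ on $[0,\gamma]$, $(r-\gamma)(1-r)/(1-\gamma)$ on $[\gamma,1]$, and zero elsewhere.

\begin{theorem}\label{t:fail}
Let \eqref{rate} hold.

(i) Fix a nondegenerate variance distribution $F$. Suppose nonrandom critical values $c_n$ satisfy $\limsup_n\sup_{P\in\Pn(F)}P(W_n^E>c_n)<1$ under $\Hz$. Then in the member with $\sigma_t^2=F^{-1}(U_t)$, $P(W_n^E>c_n)\to0$ whenever $\limsup_n n\gamma(1-\gamma)\|\delta_2\|^2/p<\Lambda(v_-)-1$.

(ii) Under Assumptions \ref{a1} and \ref{a2}, $\Q_n^\star=O_p(1)$. Hence $\bar\Q_n^\star$ and each fixed bootstrap quantile are $O_p(1)$.

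(iii) Let $(x_t',\varepsilon_t)'$ be iid standard normal. For any $\delta_2$,
\[
\hat\V^{R}/p\pto\frac1{2b}\int_{\mathbb R}\{\phi(r+b)-\phi(r)\}^2dr>0.
\]
For $b=1$ the limit is $\{\gamma^3+(1-\gamma)^3\}/30$. Moreover, $\mathcal T_n^b\pto0$ whenever $\|\delta_2\|=o(\sqrt{p/n})$.
\end{theorem}

By (ii), the bootstrap does not restore size in any of the cases where $\Q_n^E\pto\infty$. By (i) and (iii), the other two devices cannot detect breaks of smaller order than $\sqrt{p/n}$, whereas the local alternatives of GS have order $p^{1/4}/\sqrt n$.

For $p=o(n^{1/4})$, the design in (iii) satisfies the hypotheses of Theorem 4.1 of GS, which asserts that $\hat\V^R$ converges in distribution. The step that fails is the replacement of errors by residuals. The partial sums of $x_t\hat e_t$ return to zero at the end of each regime, which gives $n^{-1/2}\sum_{t\le nr}q_t$ a nonlinear drift of order $\sqrt p$. The limit in (iii) is small, about $0.012$ for $\gamma=0.3$ and $b=1$, so the divergence is slow.

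\subsection{HLV-Robust Test Statistic}
Identity \eqref{id} suggests a different correction. Let $\tilde\Omega$ be a symmetric estimator with
\begin{equation}\label{om}
\|\tilde\Omega-\Omega\|=o_p(p^{-1/2}).
\end{equation}
The matrix $\Omega$ serves only as a weight and need not approximate $E\varepsilon_t^2x_tx_t'$. In particular, $\Omega=M$ with $\tilde\Omega=\hat M$ is always allowed. Define
\begin{gather*}
L=\sqrt{n_1n_2/n}\,\tilde\Omega^{-1/2}\hat M,\qquad \hat Y=-L\hat\delta_2,\qquad \hat\Sigma=L\hat\Psi L',\\
\hat{\mathcal S}_n=\frac{\|\hat Y\|^2-\tr\hat\Sigma}{\sqrt{2p}},\qquad \hat\V_n=\frac{2\hat Y'\hat\Sigma\hat Y-\tr\hat\Sigma^2}p,
\end{gather*}
and let $\mu=-\sqrt{n_1n_2/n}\,\Omega^{-1/2}M\delta_2$.

\begin{theorem}\label{t:test}
Let Assumptions \ref{a1} and \ref{a2} and \eqref{om} hold, and let $\|\mu\|^2/\sqrt{2p}\to\mu_\infty\in[0,\infty)$. Then $\hat{\mathcal S}_n=\Sn+\mu_\infty+o_p(1)$ and $\hat\V_n=\V_n+o_p(1)$. Furthermore:

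(i) If $\V_n\pto\V$ for a constant $\V>0$, then $\hat{\mathcal S}_n/\hat\V_n^{1/2}\dto\mathcal N(\mu_\infty/\sqrt\V,1)$.

(ii) Let $\alpha\in(0,1)$. With no condition on $\V_n$, the test that rejects when $\hat{\mathcal S}_n>(1/\alpha-1)^{1/2}(1+\hat\V_n)$ has rejection probability at most $\alpha+o(1)$ under $\Hz$, and at least $1-C/\mu_\infty-o(1)$ if $\mu_\infty>0$. Here $C$ depends only on $\alpha$, $\gamma$ and the assumed bounds.
\end{theorem}

The test in (i) is asymptotically exact in E1 and in the setting of Theorem \ref{t:mem}(ii). If $\Omega$ is chosen as in GS, then $\mu_\infty$ is the noncentrality in their Theorem 3.2, so estimating the HLV costs no local power. The test in (ii) is conservative. It shows that the rate $p^{1/4}/\sqrt n$ remains attainable with no restriction on the dynamics of the volatility.

The form of $\hat\V_n$ has a classical reading. If $Y\sim\mathcal N(\Sigma\theta,\Sigma)$ and $\theta\sim\mathcal N(0,\epsilon I)$, the score for $\epsilon$ at zero is $(\|Y\|^2-\tr\Sigma)/2$ and the observed information is $(2Y'\Sigma Y-\tr\Sigma^2)/2$. We are thus scaling a score by observed rather than expected information, in the spirit of Efron and Hinkley (1978). Related variance estimators for quadratic forms in independent data appear in Kline, Saggio and S\o lvsten (2020). What \eqref{id} adds is that this scaling captures the HLV.

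\section{Wald Test for Exclusion Restrictions of Growing Rank}

Consider testing $\beta=0$ in $y_t=x_t'\beta+\varepsilon_t$. Take a single regime with $\psi_t=1$, let $\hat\Psi$ be the Eicker--White covariance matrix of $\hat\beta$, and put $L=\sqrt n\,\tilde\Omega^{-1/2}\hat M$, $\hat Y=L\hat\beta$ and $\mu=\sqrt n\,\Omega^{-1/2}M\beta$. Theorems \ref{t:id}--\ref{t:mem} and \ref{t:test} then hold with $\chi=1$. Their proofs use only that $|\psi_t|\in[c,C]$, that $\psi_t$ is constant within regimes, and that $\sum_t\psi_t^2=n$.

Example E1 is especially simple here. Under the null, $u_t$ is proportional to $\sum_{s<t}x_sy_s$, so $x_t'u_t$ is a standardized real-time forecast of $y_t$. The series $y_t$ is iid and its conditional mean is zero. Yet if $v<1$, so that $y_t$ tends to be less volatile when the forecast is far from zero, the Eicker--White test reports predictability wpa1.

\appendix

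\section{Proofs of Theorems}

By the compensator of a martingale $N_t$ in a Euclidean space we mean the sum of the conditional expectations of $\|N_t-N_{t-1}\|^2$. We repeatedly use the following consequence of the inequality of Lenglart (1977): if $N_0=0$ and the compensator is $O_p(r_n)$, or $o_p(r_n)$, then so is $\max_t\|N_t\|^2$. Put $w_t=\psi_t^2/n$ and $\tau_t=\sum_{s\le t}w_s$, so that $c/n\le w_t\le C/n$ and $\tau_n=1$. Note that $p/\sqrt n=o(p^{-1/2})$.

\subsection{Preliminary Lemmas}

\begin{lemma}\label{l1}
Let Assumptions \ref{a1} and \ref{a2} hold.

(a) $\max_t\|Y_t\|^2=O_p(p)$, and the eigenvalues of $\Sigma$ lie in $[c,C]$ wpa1.

(b) $\|Y\|^2=\tr\Sigma+\sqrt{2p}\,\Sn+o_p(1)$. If $\V_n\pto\V$, a constant, then $\Sn\dto\mathcal N(0,\V)$.

(c) Let $n\|\delta_2\|^2=O(p)$. Then $W_n^E=(Y+\mu)'\Sigma^{-1}(Y+\mu)+o_p(\sqrt p)$. Under \eqref{om}, $\|\hat Y-Y-\mu\|=o_p(1)$ and $\|\hat\Sigma-\Sigma\|=o_p(p^{-1/2})$.
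\end{lemma}

\begin{proof}
We have $\sum E\|a_t\|^2\le Cp$, $\sum E\|a_t\|^4\le Cp^2/n$ and $\|\sum a_ta_t'-\Omega^{-1/2}M\Omega^{-1/2}\|=o_p(1)$. This gives (a).

For (b), $\|Y\|^2-\tr\Sigma-\sqrt{2p}\,\Sn=\sum\|a_t\|^2(\varepsilon_t^2-\sigma_t^2)$, which has compensator $O_p(p^2/n)$. The conditional fourth moments of the increments of $\Sn$ sum to at most $Cp^{-2}\max_t\|Y_t\|^4\sum\|a_t\|^4=o_p(1)$. So the martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1).

For (c), sums over $t$ run over one regime $I_i$. Let $\Delta_i=G_i^{-1}\sum x_t\varepsilon_t$. Since $\sum\sigma_t^2\|x_t\|^2=O_p(np)$, we have $\|\sum x_t\varepsilon_t\|=O_p(\sqrt{np})$ and $\|\Delta_i\|=O_p(\sqrt{p/n})$. As $\hat e_t=\varepsilon_t-x_t'\Delta_i$,
\[
\frac1n\sum(\hat e_t^2-\sigma_t^2)x_tx_t'=\frac1n\sum\big\{(\varepsilon_t^2-\sigma_t^2)-2\varepsilon_tx_t'\Delta_i+(x_t'\Delta_i)^2\big\}x_tx_t'.
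\]
The first of the three terms has Frobenius norm $O_p(p/\sqrt n)$. The array $n^{-1}\sum\varepsilon_t\,x_t\otimes x_t\otimes x_t$ has compensator at most $n^{-2}\max_t\|x_t\|^4\sum\sigma_t^2\|x_t\|^2=O_p(p)$, so the second term has norm $O_p(\sqrt p\,\|\Delta_i\|)$. The third has norm at most $\max_t\|x_t\|^2\Delta_i'G_i\Delta_i/n$. Hence
\begin{equation}\label{ew}
\Big\|n^{-1}\sum_{t\in I_i}(\hat e_t^2-\sigma_t^2)x_tx_t'\Big\|=O_p(p/\sqrt n).
\end{equation}
Inversion and the square root are Lipschitz in spectral norm on symmetric matrices with eigenvalues in $[c,C]$. Therefore $\|\sqrt n\,LG_i^{-1}-|\psi_t|\Omega^{-1/2}\|=o_p(p^{-1/2})$ for $t\in I_i$, and $\|L\delta_2+\mu\|=o_p(1)$. Since $\hat\delta_2=\delta_2+\Delta_2-\Delta_1$, these bounds and \eqref{ew} give the claims on $\hat Y$ and $\hat\Sigma$. Finally $W_n^E=\hat Y'\hat\Sigma^{-1}\hat Y$, and for this purpose we may take $\tilde\Omega=\Omega$.
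\end{proof}

For a member of $\Pn(F_n)$, let $s_n^2$ be the variance of $F_n$, and put
\[
A_t=E(\sigma_t^2x_tx_t'|\G_{t-1})-I,\quad J_n=\sum_tw_tY_{t-1}'A_tY_{t-1},\quad R_n=\frac2p\sum_tw_t\|Y_{t-1}\|^2 .
\]
Under \eqref{vol}, the part of $x_t$ orthogonal to $u_t$ is conditionally independent of $(x_t'u_t,\sigma_t)$, and $E\{\sigma_t^2(x_t'u_t)^2|\G_{t-1}\}=v$. Thus
\begin{equation}\label{spike}
A_t=(v-1)u_tu_t'\quad\text{in E1 and E2}.
\end{equation}

\begin{lemma}\label{l2}
Let \eqref{rate} hold and take any sequence of members of $\Pn(F_n)$.

(a) The eigenvalues of $I+A_t$ lie in $[v_-(F_n),v_+(F_n)]$, $\|A_t\|_F\le\sqrt2s_n$, and $\|\Sigma-I-\sum w_tA_t\|_F=O_p(p/\sqrt n)$.

(b) $\Sn=O_p(1)$, $\max_t|\,\|Y_t\|^2/p-\tau_t|\pto0$, $R_n\pto1$ and $\V_n=1+2J_n/p+o_p(1)$.

(c) Let $D_t$ be symmetric and $\G_{t-1}$-measurable, $B_t=\sum_{s\le t}w_sD_s$ and $\vartheta_n^2=\max_tE\|B_t\|_F^2$. Then $Y'B_nY=\sum w_tY_{t-1}'D_tY_{t-1}+O_p(\vartheta_n\sqrt p)$.

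(d) Under $\Hz$, with $0\le\rho_n=O_p(\sqrt p\,\|\Sigma-I\|^2)$,
\[
\Q_n^H=\Sn+\frac{\sum w_t\tr A_t}{\sqrt{2p}}+o_p(1),\qquad \Q_n^E=\Q_n^H-\frac{\sum w_tY'A_tY}{\sqrt{2p}}+\rho_n+o_p(1).
\]
\end{lemma}

\begin{proof}
Martingales in this proof are relative to $\G_t$.

(a) For a unit vector $u$, the conditional laws of $\sigma_t^2$ and $(u'x_t)^2$ are $F_n$ and $H$. The rearrangement inequality places the mean of their product in $[v_-,v_+]$. For symmetric $D$,
\[
\tr(DA_t)=E\{(\sigma_t^2-1)(x_t'Dx_t-\tr D)|\G_{t-1}\}\le s_n\sqrt2\,\|D\|_F .
\]
The martingale $\sum w_t(\sigma_t^2x_tx_t'-I-A_t)$ has compensator $O(p^2/n)$.

(b) Write $\|Y_t\|^2=2\sum_{s\le t}\varepsilon_sa_s'Y_{s-1}+\sum_{s\le t}w_s\varepsilon_s^2\|x_s\|^2$. The first sum has compensator at most $C\max_s\|Y_s\|^2=O_p(p)$. The second equals $p\tau_t+\sum_{s\le t}w_s\tr A_s+O_p(p/\sqrt n)$ uniformly in $t$, and $|\tr A_s|\le C\sqrt p$. The first three claims follow, since $2\sum w_t\tau_{t-1}=1-\sum w_t^2$. Finally, $\V_n-R_n-2J_n/p$ is a martingale with compensator at most $C\max_t\|Y_t\|^4/(np^2)=o_p(1)$.

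(c) Telescoping $Y_t'B_tY_t$ shows that the remainder is
\[
2\sum\varepsilon_ta_t'B_tY_{t-1}+\sum\varepsilon_t^2a_t'B_ta_t .
\]
The first sum has compensator at most $C\max_t\|Y_t\|^2\sum w_t\|B_t\|_F^2=O_p(p\vartheta_n^2)$. The absolute eigenvalues of $B_t$ sum to at most $\sqrt p\|B_t\|_F$, so the second sum has $L^1$ norm at most $C\sqrt p\,\vartheta_n$.

(d) Take $\tilde\Omega=I$. Then $\|L(G_1^{-1}+G_2^{-1})L'-I\|=o_p(p^{-1/2})$ and $\hat\sigma^2=1+O_p(n^{-1/2})$, so $W_n^H=\|Y\|^2+o_p(\sqrt p)$ by Lemma \ref{l1}(c). Part (a) and Lemma \ref{l1}(b) give the first expansion. For the second, substitute $\Sigma^{-1}=I-(\Sigma-I)+(\Sigma-I)\Sigma^{-1}(\Sigma-I)$ in Lemma \ref{l1}(c) and use (a).
\end{proof}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Theorem \ref{t:id}]
Let $g_t=\Sigma_tY_{t-1}$, which is $\F_{t-1}$-measurable. The increments of $Y_t'\Sigma_tY_t$ and of $\tr\Sigma_t^2$ are, respectively,
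\[
\sigma_t^2(a_t'Y_{t-1})^2+2\varepsilon_ta_t'g_t+\varepsilon_t^2a_t'\Sigma_ta_t,\qquad 2\sigma_t^2a_t'\Sigma_ta_t-\sigma_t^4\|a_t\|^4 .
\]
Summing them gives
\[
Y'\Sigma Y-\tfrac12\tr\Sigma^2-\tfrac p2\V_n=2\sum\varepsilon_ta_t'g_t+\sum(\varepsilon_t^2-\sigma_t^2)a_t'\Sigma_ta_t+\tfrac12\sum\sigma_t^4\|a_t\|^4 .
\]
The last two sums are $o_p(1)$, because $\|\Sigma_t\|\le\|\Sigma\|=O_p(1)$ and $\sum\|a_t\|^4=o_p(1)$. So \eqref{id} follows if $\sum(a_t'g_t)^2=o_p(p^2)$.

Fix an integer $N$ and split the dates into blocks $\mathcal B_j=\{t:(j-1)n/N<t\le jn/N\}$, with first elements $t_j$. By Assumption \ref{a2}, wpa1 $\|\sum_{\mathcal B_j}a_ta_t'\|\le C/N$ for all $j\le N$, where $C$ does not depend on $N$. On that event,
\[
\sum_{t\in\mathcal B_j}(a_t'g_t)^2\le\frac CN\Big(\|g_{t_j}\|^2+p\max_{t\in\mathcal B_j}\|g_t-g_{t_j}\|^2\Big),
\]
and $\|g_t-g_{t_j}\|\le C\|Y_{t-1}-Y_{t_j-1}\|+C\|Y_{t_j-1}\|/N$ for $t\in\mathcal B_j$. Thus $\sum(a_t'g_t)^2$ is at most
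\[
C\Big(1+\frac pN\Big)\max_t\|Y_t\|^2+\frac{Cp}N\sum_{j=1}^N\max_{t\in\mathcal B_j}\|Y_{t-1}-Y_{t_j-1}\|^2 .
\]
By Doob's inequality this bound has mean at most $C(p+p^2/N)$. As $N$ is arbitrary, \eqref{id} is proved.

In particular $\V_n=O_p(1)$. Hence $\Sn=O_p(1)$, and Lemma \ref{l1}(b) gives
\begin{equation}\label{norm}
\|Y\|^2=\tr\Sigma+O_p(\sqrt p).
\end{equation}
If $\|\Sigma-I\|_F^2=o_p(p)$, then $\tr\Sigma/p$, $\tr\Sigma^2/p$ and $\|Y\|^2/p$ all tend to one in probability. By \eqref{id}, $Y'\Sigma Y/p=(1+\V_n)/2+o_p(1)$. Now \eqref{lb} follows from Lemma \ref{l1}(c) and the inequalities $Y'\Sigma^{-1}Y\ge\|Y\|^4/Y'\Sigma Y$ and $|Y'(\Sigma-I)Y|\le\|\Sigma-I\|\|Y\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:range}]
By Lemma \ref{l2}(a), $(v_--1)R_n\le2J_n/p\le(v_+-1)R_n$. In E1, \eqref{spike} gives $2J_n/p=(v-1)R_n$ and $\tr A_t=v-1$. Part (i) and the first two limits in (ii) follow from Lemmas \ref{l1}(b) and \ref{l2}(b), (d).

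For the third limit put $\theta=v-1>-1$, $K_n=\sum w_tu_tu_t'$ and $u_{n+1}=Y/\|Y\|$. The eigenvalues of $K_n$ lie in $[0,1]$, and Lemmas \ref{l1}(c) and \ref{l2}(a), (b) give
\[
W_n^E/p=u_{n+1}'(I+\theta K_n)^{-1}u_{n+1}+o_p(1).
\]
For $s\le t$ we have $E\{Y_s'(Y_t-Y_s)\}^2\le Cp$. With Lemma \ref{l2}(b) and $|u_s'u_t|\le1$, this shows that for each $\epsilon>0$,
\[
\max_{\epsilon n\le s\le t\le n+1}E\big|u_s'u_t-\sqrt{\tau_{s-1}/\tau_{t-1}}\big|\to0 .
\]
In $L^2[0,1]$ let $e_r=r^{-1/2}1_{[0,r]}$, so that $\langle e_s,e_r\rangle=\sqrt{s/r}$ for $s\le r$. Define the operator $K=\int_0^1e_r\otimes e_r\,dr$, that is,
\[
(Kf)(s)=\int_s^1\frac1r\int_0^rf(x)\,dx\,dr .
\]
For fixed $j\geq1$,
\[
u_{n+1}'K_n^ju_{n+1}=\sum_{t_1,\dots,t_j}w_{t_1}\cdots w_{t_j}(u_{n+1}'u_{t_1})(u_{t_1}'u_{t_2})\cdots(u_{t_j}'u_{n+1}).
\]
Terms with a date below $\epsilon n$ contribute at most $Cj\epsilon$. The others form a Riemann sum up to $o_p(1)$. So the left side converges in probability to $\langle1,K^j1\rangle$. Approximating $(1+\theta x)^{-1}$ uniformly by polynomials on $[0,1]$ yields $W_n^E/p\pto\langle1,(I+\theta K)^{-1}1\rangle$.

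Let $f(s)=\sum_{j\ge0}(\theta s)^j/(j!)^2$. Termwise integration gives $\theta Kf=f(1)-f$. Since $I+\theta K$ is invertible and $f\ne0$, we have $f(1)\ne0$ and $(I+\theta K)^{-1}1=f/f(1)$. The limit is therefore $\int_0^1f/f(1)=\Lambda(v)$. For $v>1$, comparing the two series termwise gives $\Lambda(v)<1$. For $v<1$, the Cauchy--Schwarz inequality and $\langle1,K1\rangle=1/2$ give $\Lambda(v)\ge2/(1+v)>1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:size}]
Write $v_-=v_-(F_n)$ and $k_n=\sqrt{p/8}\,(1-v_-)$. Apply Lemma \ref{l2}(c) with $D_t=A_t$, for which $\vartheta_n\le\sqrt2s_n$. Together with Lemma \ref{l2}(a), (d), this gives $\Q_n^H=\Sn+O_p(s_n)+o_p(1)$ and
\begin{equation}\label{exp}
\Q_n^E=\Sn-\frac{J_n}{\sqrt{2p}}+\rho_n+O_p(s_n)+o_p(1),\qquad -\frac{J_n}{\sqrt{2p}}\le k_nR_n .
\end{equation}
The inequality is an equality in E1 with $v=v_-$. If $s_n\to0$, then $|2J_n/p|\le\sqrt2s_nR_n\pto0$, so $\V_n\pto1$ and $\Sn\dto\mathcal N(0,1)$. This proves the claim on $\Q_n^H$.

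For $\Q_n^E$ we may pass to a subsequence along which $k_n\to k\in[0,\infty]$. If $k=\infty$, then \eqref{exp} and $\rho_n\ge0$ give $\Q_n^E\pto\infty$ in E1, as required.

Suppose $k<\infty$, and let $\ell_n=E|\sigma_t^2-1|$. The function $\Gamma(r)=\int_0^r\{F_n^{-1}(1-x)-1\}dx$ is concave, vanishes at $0$ and $1$, and has maximum $\ell_n/2$. So $\Gamma(r)\ge\ell_n\min(r,1-r)/2$, and integration by parts gives
\[
1-v_-=\int_0^1\Gamma(r)\,dH^{-1}(r)\ge c\,\ell_n .
\]
Hence $\ell_n=O(p^{-1/2})$ and $s_n^2\le C\ell_n\to0$. By H\"older's inequality and the boundedness of $\sigma_t$,
\[
\|A_t\|\le C\big(E|\sigma_t^2-1|^{4/3}\big)^{3/4}\le C\ell_n^{3/4}.
\]
Thus $\|\Sigma-I\|=O_p(p^{-3/8})$ and $\rho_n=O_p(p^{-1/4})$. Now \eqref{exp} gives $\Q_n^E\le\Sn+k+o_p(1)$ for every sequence of members, with equality in E1, and $\Sn\dto\mathcal N(0,1)$. Apply this to E1 and to members that come within $1/n$ of the supremum.
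\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mem}]
Put $N_t=Y_{t-1}-Y_{t-m-1}$, so that $E\|N_t\|^2\le Cmp/n$. For a nonrandom unit vector $u$, Burkholder's inequality gives
\begin{equation}\label{burk}
\max_tE(u'Y_t)^4\le C .
\end{equation}

(i) Let $\Omega_0=I+EA_t$ and $D_t=\Omega_0^{-1}(A_t-EA_t)\Omega_0^{-1}$. The matrix $D_t$ is a function of $\omega_{t-m},\dots,\omega_{t-1}$, with $ED_t=0$ and $\|D_t\|_F\le C$. Hence $\vartheta_n^2\le Cm/n$ in Lemma \ref{l2}(c), and
\[
\|\Sigma-\Omega_0\|_F=O_p\big(\sqrt{m/n}+p/\sqrt n\big)=o_p(p^{-1/4}).
\]
Expanding the inverse gives $\|\Sigma^{-1}-\Omega_0^{-1}+\sum w_tD_t\|=o_p(p^{-1/2})$. By Lemmas \ref{l1}(c) and \ref{l2}(c),
\[
W_n^E=Y'\Omega_0^{-1}Y-\sum w_tY_{t-1}'D_tY_{t-1}+o_p(\sqrt p).
\]
Apply Theorem \ref{t:id} with $\Omega=\Omega_0$. The corresponding $\Sigma$ is within $o_p(1)$ of $I$ in Frobenius norm. So its trace is $p+o_p(\sqrt p)$, and the corresponding $\V_n$ tends to one by \eqref{lb}. Lemma \ref{l1}(b) then gives $(Y'\Omega_0^{-1}Y-p)/\sqrt{2p}\dto\mathcal N(0,1)$.

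It remains to bound the sum. With $\zeta_t=Y_{t-m-1}'D_tY_{t-m-1}$,
\[
Y_{t-1}'D_tY_{t-1}=\zeta_t+2Y_{t-2m-1}'D_tN_t+(2N_{t-m}+N_t)'D_tN_t .
\]
The last term has $L^1$ norm $O(mp/n)$. Since $Y_{t-2m-1}$ is independent of $(D_t,N_t)$, the middle term has $L^2$ norm $O(\sqrt{mp/n})$ by \eqref{burk}. Since $D_t$ is independent of $\G_{t-m-1}$, we have $E(\zeta_t|\G_{t-m-1})=0$, so $\zeta_s$ and $\zeta_t$ are uncorrelated when $|t-s|\ge m$. Conditioning on $D_t$, diagonalizing it, and using Minkowski's inequality with \eqref{burk} gives $E\zeta_t^2\le Cp$. Thus $\sum w_t\zeta_t=O_p(\sqrt{mp/n})$. All three contributions are $o_p(\sqrt p)$.

(ii) Here $m\to\infty$, $mp/n\to\infty$ and $p^{-1/2}=O(m/n)$. Each residue class of dates modulo $m$ contains at most $2n/m$ vectors $u_t$. They are independent and uniform on the sphere, so $E(u_s'u_t)^2=1/p$ for distinct dates in a class. Their Gram matrix therefore has expected spectral norm at most $1+2n/(m\sqrt p)$. Summing over classes,
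\begin{equation}\label{op}
E\Big\|n^{-1}\sum_{t=1}^nu_tu_t'\Big\|\le\frac mn+\frac2{\sqrt p}=O(m/n).
\end{equation}
By \eqref{spike} and Lemma \ref{l2}(a), $\rho_n=O_p(\sqrt p\,m^2/n^2)=o_p(m\sqrt p/n)$. Also $u_s$ and $u_t$ are independent whenever $|t-s|\ge m$, so $\vartheta_n^2\le C(m/n+1/p)\to0$ for $D_t=A_t$. By Lemma \ref{l2}, all the claims follow if, with $\kappa=E\sigma_1$,
\begin{equation}\label{J}
\frac n{mp}\sum_tw_t(u_t'Y_{t-1})^2\pto\kappa^2\chi .
\end{equation}

Let $\tilde d_t=\sum_{s=t-m}^{t-1}x_s\varepsilon_s$. Then $(\|d_t\|^2,\,d_t'\tilde d_t,\,\|\tilde d_t\|^2)/(mp)\to(1,\kappa,1)$ in $L^2$. Indeed, the off-diagonal parts of these double sums are martingales with variance $O(m^2p)$. In the diagonal parts, $\|x_s\|^2/p\to1$ in $L^4$ and the pairs $(\sigma_s,\eta_s)$ are iid. Since $(u_t'\tilde d_t)^2\le\|\tilde d_t\|^2$, it follows that $(u_t'\tilde d_t)^2/(mp)\to\kappa^2$ in $L^1$, uniformly in $t$ by stationarity.

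Now $u_t$ is independent of $Y_{t-m-1}$, so $E(u_t'Y_{t-m-1})^2\le C=o(mp/n)$. We may therefore replace $Y_{t-1}$ by $N_t$ in \eqref{J}. Apart from at most $2m$ dates, which contribute $O_p(m/n)$, we have $N_t=n^{-1/2}\psi_t\tilde d_t$. As $\sum w_t\psi_t^2\to\chi$, \eqref{J} follows.

(iii) Sufficiency is part (i). Along any subsequence with $m\sqrt p/n\to k\in(0,\infty]$, apply part (ii) with $v=v_-$ and window $\min(m,[np^{-1/4}])$. That model belongs to $\Pn(F,m)$.
\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Theorem \ref{t:fail}]
(i) Theorem \ref{t:range}(ii) forces $\liminf c_n/p\ge\Lambda(v_-)$. In the stated member $A_t=0$, and $\mu'Y=O_p(\|\mu\|)$. So Lemmas \ref{l1}(c) and \ref{l2}(a), (b) give $W_n^E/p=1+\|\mu\|^2/p+o_p(1)$.

(ii) Use the filtration generated by the entire sample and $\nu_1,\dots,\nu_t$. The bootstrap errors are martingale differences whose squares equal their conditional variances $\hat e_t^2$. The proof of Lemma \ref{l1}(c) uses the bounds in Assumption \ref{a1} in three places: to obtain $\sum\sigma_t^2\|x_t\|^2=O_p(np)$, to bound the eigenvalues of $\Sigma$, and to control the term in $\varepsilon_t^2-\sigma_t^2$. By \eqref{ew} the first two conclusions hold with $\hat e_t^2$ in place of $\sigma_t^2$, and the last term is now zero.

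Hence the bootstrap Wald statistic is $\nu'\Pi\nu+o_p(\sqrt p)$, where $\Pi$ projects on the column space of the matrix with rows $\hat e_ta_t'$. This projection has rank $p$ wpa1. In that case, given the sample, $\nu'\Pi\nu$ has mean $p$ and variance at most $2p$. So $\Q_n^\star=O_p(1)$, and the claim on quantiles follows from Markov's inequality.

(iii) The residuals do not depend on $\delta_2$. Let $T_t=\sum_{s=1}^tx_s\varepsilon_s$ and $\hat T_t=\sum_{s=1}^tx_s\hat e_s$. Expanding the square,
\begin{equation}\label{q}
\frac2{\sqrt{np}}\sum_{s\le t}q_s=\frac1{np}\hat T_t'\hat\Omega^{-1}\hat T_t-\frac1{np}\sum_{s\le t}\hat e_s^2x_s'\hat\Omega^{-1}x_s .
\end{equation}
The approximations that follow are uniform in $t$. By \eqref{ew}, $\|\hat\Omega-I\|=o_p(1)$. Also $\sum\|x_s\|^2(\hat e_s-\varepsilon_s)^2\le\max_s\|x_s\|^2\sum_i\Delta_i'G_i\Delta_i=o_p(np)$. So the term subtracted in \eqref{q} is $t/n+o_p(1)$.

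For $t\le n_1$ we have $\hat T_t=T_t-(\sum_{s\le t}x_sx_s')G_1^{-1}T_{n_1}$. By Doob's inequality this is $T_t-(t/n_1)T_{n_1}+o_p(\sqrt{np})$. The argument for Lemma \ref{l2}(b), applied to these iid vectors in either direction of time, gives $\|T_t\|^2=pt+o_p(np)$ and $\|T_t-T_{n_1}\|^2=p|t-n_1|+o_p(np)$. By polarization, $T_t'T_{n_1}=p\min(t,n_1)+o_p(np)$. Hence $\|\hat T_t\|^2/(np)=\phi(t/n)+o_p(1)$. Since $\hat T_{n_1}=0$, the second regime is treated in the same way.

Thus \eqref{q} equals $\phi(t/n)-t/n+o_p(1)$. Demeaning removes the linear term:
\[
2(np)^{-1/2}\sum_{2\le s\le t}\bar q_s=\phi(t/n)+o_p(1).
\]
The Bartlett weight is $b^{-1}$ times the length of the set of $r$ for which $s/n$ and $t/n$ both lie in $(r,r+b]$. Therefore
\[
\hat\V^R=\frac2{nb}\int_{\mathbb R}\Big(\sum_{t=2}^n\bar q_t1\{r<t/n\le r+b\}\Big)^2dr,
\]
and the stated limit follows. It is positive because $\phi$ is nonzero with compact support. For $b=1$ it equals $\int\phi^2=\{\gamma^3+(1-\gamma)^3\}/30$.

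If $\|\mu\|^2=o(p)$, then $W_n^E/p\pto1$ as in (i). With (ii), this gives $\Q_n^E-\bar\Q_n^\star=o_p(\sqrt p)$, and so $\mathcal T_n^b\pto0$.
\end{proof}

The divergence under $\Hz$ does not depend on using unrestricted residuals. If all residuals are computed from the first-regime estimate, as in the appendix of GS, or from the pooled estimate, the same argument gives the limits $r|\gamma-r|/\gamma$ and $r(1-r)$ for $\|\hat T_{[nr]}\|^2/(np)$. Neither is linear in $r$, so demeaning does not remove the drift.

\begin{proof}[Proof of Theorem \ref{t:test}]
The martingale $\mu'Y_t$ has compensator $\mu'\Sigma\mu=O_p(\sqrt p)$. Lemma \ref{l1}(c) therefore gives $\|\hat Y\|^2=\|Y\|^2+\|\mu\|^2+o_p(\sqrt p)$ and $\tr\hat\Sigma=\tr\Sigma+o_p(\sqrt p)$. It also gives $\hat Y'\hat\Sigma\hat Y=Y'\Sigma Y+o_p(p)$ and $\tr\hat\Sigma^2=\tr\Sigma^2+o_p(p)$. The two expansions and part (i) follow from Lemma \ref{l1}(b) and \eqref{id}.

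For (ii) we use the inequality of Dubins and Savage (1965). A real martingale $S$ started at zero, with compensator $V$, satisfies $P(S\ge\lambda_1+\lambda_2V)\le1/(1+\lambda_1\lambda_2)$ for all $\lambda_1,\lambda_2>0$. Under $\Hz$, apply this to $\Sn$ with $\lambda_2=(1/\alpha-1)^{1/2}$, and let $\lambda_1\uparrow\lambda_2$ after $n\to\infty$.

Under the alternative, \eqref{id} and \eqref{norm} give $\V_n\le C$ wpa1. So, outside an event of vanishing probability, acceptance implies $-\Sn\ge\mu_\infty-C+\V_n$. For $\mu_\infty>C$ this has probability at most $1/(1+\mu_\infty-C)$. Enlarging $C$ gives the stated bound.
\end{proof}

\section{Verification of the High-Level Conditions of GS}

We check Assumptions 1--5 of GS for E2 in the setting of Theorem \ref{t:mem}(ii), and for the iid Gaussian design, in which $v=1$. Take $M=\Omega=I$, a constant lower bound on their eigenvalues, and the single break fraction $\gamma$. Let $\xi_t=x_t\varepsilon_t$ and $T_t=\sum_{s=1}^t\xi_s$.

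Assumptions 1 and 2 of GS concern conditional moments and the approximation error, and are immediate. Their Assumption 3(ii) asks for spectral norm rates for the sample moments of $x_tx_t'$, $\sigma_t^2x_tx_t'$ and $\hat e_t^2x_tx_t'$ in each regime. By \eqref{ew}, \eqref{spike}, \eqref{op} and the martingale bound in Lemma \ref{l2}(a), these hold with $\varkappa_p=m/n$ in E2. In the iid design they hold with $\varkappa_p=p/\sqrt n$. The additional requirement in their Theorem 4.1, $p(\varkappa_p+p/\sqrt n)\to0$, then holds if $p=o(n^{1/4})$.

In their Assumption 4, $E(\xi_t\xi_t'|\G_{t-1})=I+A_t$ is bounded and $E(\|\xi_t\|^4|\G_{t-1})\le Cp^2=o(n^{2/3})$, which gives the two moment conditions. The other two conditions concern
\[
Z_t=T_{t-1}'(I+A_t)T_{t-1}=\|T_{t-1}\|^2+(v-1)(u_t'T_{t-1})^2 .
\]
The process $\|T_t\|^2-t(p+v-1)$ is a martingale with variance $O(n^2p+np^2)$. In E2, splitting $T_{t-1}$ at date $t-m-1$ gives $E(u_t'T_{t-1})^4\le C(n^2+m^2p^2)$. So $\max_tE(Z_t-tp)^2=o(n^2p^2)$. This yields both $\sum_{s<t}\mathrm{cov}(Z_s,Z_t)=o(n^4p^2)$ and, using stationarity, the limit that defines $\V$, with $\V=1$.

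For their Assumption 5, $\xi_t$ is stationary and serially uncorrelated. By the martingale property, a fourth cumulant of its coordinates vanishes when the latest of the four dates occurs only once. With one date fixed, only $O(n^2)$ choices of the others in $[-n,n]$ involve a tie, and each cumulant is bounded. The sum of absolute cumulants is therefore $O(n^2)$, as required.

\end{document}
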